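# On the Minimax Regret of Online LQR Control with Predictions and Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic regulator (LQR) control with time-varying costs, arbitrary disturbances and inaccurate predictions when the system matrices are unknown. For a known system, the dynamic regret of model predictive control (MPC) is bounded by the energy $E$ of the prediction errors plus a term that decays exponentially in the prediction window. We give a randomized MPC that keeps this guarantee for unknown stabilizable systems, up to constant factors and an extra term $\sqrt{E\log D}$, where $D$ is the disturbance energy. We prove that this term is necessary. We also prove that the minimax regret of deterministic controllers is of order $\sqrt{ED}$. Randomization thus improves the dependence on the disturbances exponentially.

## I. Introduction

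We consider the finite-horizon LQR problem

$$
\min_{u}\ \sum_{t=1}^{T-1}(x_t^\top Q_tx_t+u_t^\top R_tu_t)+x_T^\top Q_Tx_T
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+Gd_t, \tag{1}
$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The controller sees the costs $W$ steps ahead, together with inaccurate predictions of the disturbances.

Zhang, Li and Li [1] bounded the dynamic regret of MPC for (1) by two terms. One decays exponentially in $W$, and the other is a weighted energy of the prediction errors. They assume that $A,B,G$ are known and leave the unknown case open. The difficulty there is that a wrong prediction and a wrong model can produce the same observations. Moreover, a model error is multiplied at every step by the whole disturbance, including the part that was predicted correctly.

Other analyses of control with predictions also take the model as given [2]–[4]. Model errors are allowed in [5], but they are an input to the bound and are not reduced by learning. Regret bounds for unknown systems, on the other hand, mostly use a causal benchmark and no predictions. The optimal rate is $\sqrt T$ under stochastic noise [6], and it can be polylogarithmic under structural conditions [7], [8]. Under adversarial disturbances, the known rates are $T^{2/3}$ [9], [10] and, for strongly convex costs, $\sqrt T$ [11], up to logarithms.

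Apart from [1], the closest work is [12]. It proves $O(T^{2/3})$ dynamic regret for predictive control of an unknown system with previewed costs and noisy observations. We know of no earlier bound for unknown systems that scales with the error of the disturbance predictions in place of the horizon.

**Contribution.** We determine the minimax regret up to constant factors. Let the disturbance energy be at most $D$ and the error energy at most $E$, with $1\le E\le D$. Once $W$ exceeds a constant multiple of $\log(D/E)$, the rates are as follows.

| Controller | Minimax dynamic regret |
|---|---|
| Known system | $\Theta(E)$ |
| Unknown system, randomized | $\Theta\big(E+\sqrt{E\log(2+D)}\big)$ |
| Unknown system, deterministic | $\Theta\big(\sqrt{ED}\big)$ |

The last two rows are new. The randomized controller needs neither $D$, $E$, $T$ nor a stabilizing gain, and it is stable for every outcome of its coins. No deterministic controller adapts to $E$ in this way, and we find the full trade-off that such controllers face. The lower bounds hold in every neighborhood of every stabilizable system with $G\ne0$.

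The analysis rests on an inequality which shows that a model needs only to predict the realized trajectory and to reproduce the response to inputs. This is a dynamic analogue of matching values and gradients in modifier adaptation [13].

Several other ingredients come from earlier work:

- Random inputs remove the bias of arbitrary noise in [14] and [9].
- Our estimator combines them with a doubly robust correction [15], the energy bound for least mean squares [16], and self-confident tuning [17].
- The stability argument follows the approach of [18].
- The lower bounds perturb the system in directions that optimal behavior does not reveal, as in [19], [20], [6].

**Notations:** $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $\|x\|_P^2=x^\top Px$ and $H_k=\sum_{j\le k}1/j$. The constants $C,c>0$ may change from line to line. They depend only on the parameter set, the cost bounds and the rate $\rho$ defined below, and never on $T$, $W$ or the instance.

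## II. Problem Setup and Preliminaries

### A. Problem Formulation: Online LQR with Unknown Dynamics

Write $\theta=[A\ B\ G]$. At each step $t=1,\dots,T-1$:

- the controller observes $x_t$ and receives $\{d_{i|t},Q_i,R_i\}_{i=t}^{t+W}$, where $d_{i|t}$ predicts $d_i$;
- it chooses $u_t$ as a measurable function of all it has seen and, if it is randomized, of private coins;
- the state evolves by (1), and $d_t$ is not revealed.

Past disturbances are revealed in [1]. This makes no difference when $\theta$ is known, since $Gd_t$ can be read off from the states. Here it would make identification noiseless.

An *instance* consists of $\theta$, $T$, $x_1$ and all costs, disturbances and predictions. It is fixed before the coins are tossed. The *regret* is the controller's cost minus the optimal value of (1).

**Assumption 1.** The parameter $\theta$ lies in a known set $\Theta=\Theta_1\cup\dots\cup\Theta_N$. Each $\Theta_i$ is compact and convex, and $(A',B')$ is stabilizable for every $\theta'=[A'\ B'\ G']\in\Theta$.

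**Assumption 2.** For known matrices, $0\prec Q_{\min}\preceq Q_t\preceq Q_{\max}$ and $0\prec R_{\min}\preceq R_t\preceq R_{\max}$.

**Assumption 3.** The predictions satisfy $\|d_{i|t}\|\le1$.

Stabilizability is an open condition, so every compact set of stabilizable systems is contained in a set satisfying Assumption 1. The true disturbances need not be bounded. We pad the data by setting $d_i=d_{i|t}=0$ and $R_i=R_{\max}$ for $i\ge T$, and $Q_i=Q_{\max}$ for $i>T$.

Let $P_{\max}(\theta')$ be the stabilizing Riccati solution for $(A',B',Q_{\max},R_{\max})$. It is bounded on $\Theta$. Fix $\rho\in(0,1)$ such that

$$\rho^2\ge1-\lambda_{\min}(Q_{\min})/\lambda_{\max}(P_{\max}(\theta'))\quad\text{for all }\theta'\in\Theta.$$

With $e_{i|t}=d_{i|t}-d_i$, define

$$
E_d=\sum_t\|d_t\|^2,\qquad E_e=\|x_1\|^2+\sum_t\sum_{k=0}^W\rho^k\|e_{t+k|t}\|^2. \tag{2}
$$

The initial state counts as an error because the controller must respond to it before seeing any data.

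### B. Preliminaries: MPC for a Given Model

For a model $\theta'$ and a state $x$, the MPC problem of [1] is

$$
\min\ \sum_{k=t}^{t+W}\big(\|x_k\|_{Q_k}^2+\|u_k\|_{R_k}^2\big)+\|x_{t+W+1}\|^2_{P_{\max}(\theta')}, \tag{3}
$$

subject to $x_t=x$ and $x_{k+1}=A'x_k+B'u_k+G'd_{k|t}$.

Let $U_t(\theta',x)$ be the first planned input and $X_t(\theta',x)$ the next planned state. Let $p_t(\theta',x)$ and $\bar P_t(\theta')$ be half the gradient and half the Hessian of the optimal value in $x$. Let $p_t^+(\theta',x)$ be half the gradient of the plan's cost-to-go from step $t+1$, evaluated at $X_t(\theta',x)$.

Put $\bar d_t=(1-\rho)\sum_{k=0}^W\rho^k\|d_{t+k|t}\|$. By Assumption 3 and Jensen's inequality,

$$
\bar d_t\le1,\qquad \sum_t\bar d_t^{\,2}\le2E_d+2E_e. \tag{4}
$$

**Lemma 1.** Let $\theta',\theta''\in\Theta$, and let $U,X,p,p^+$ be the values of the maps above at time $t$ and argument $(\theta',x)$. Then:

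(a) $\|U\|+\|X\|+\|p^+\|\le C(\|x\|+\bar d_t)$.

(b) $p=Q_tx+A'^\top p^+$ and $R_tU+B'^\top p^+=0$.

(c) $Q_{\min}\preceq\bar P_t(\theta')\preceq P_{\max}(\theta')$ and $\|X\|_{\bar P_{t+1}(\theta')}\le\rho\|x\|_{\bar P_t(\theta')}+C\bar d_t$.

(d) $\bar P_t$ is $C$-Lipschitz on $\Theta$, and $\|p-p_t(\theta'',x)\|\le C\|\theta'-\theta''\|(1+\|x\|)$.

(e) $\|p_{t+1}(\theta',X)-p^+\|\le C(\rho^W\|x\|+\eta_t)$, where the numbers $\eta_t$ depend only on the instance and $\sum_t\eta_t^2\le C(\rho^{2W}E_d+E_e)$.

Part (c) is the stability argument of [1, Proposition 3]. We also use the regret formula of [1, Lemma 1]. Let $\pi_t^*$ be the optimal offline feedback law and $P_t^*$ the Riccati matrices of (1). Every input sequence satisfies

$$
\mathrm{Regret}=\sum_{t=1}^{T-1}\|u_t-\pi_t^*(x_t)\|^2_{R_t+B^\top P^*_{t+1}B}. \tag{5}
$$

Moreover, $\|\pi_t^*(x)\|\le C(\|x\|+\sup_i\|d_i\|)$ by [1, Proposition 1 and Corollary 1].

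## III. Adaptive Model Predictive Control

Divide time into frames $I_f=\{t_f,\dots,t_f+n\}$, where $t_f=1+(f-1)(n+1)$. For the analysis, the controller runs to the end of the frame containing $T$. Define

$$
\nu_f=1+\max_{t_f\le t\le t_{f+1}}\|x_t\|,\qquad \omega_f=\max_{t\in I_f}\bar d_t^{\,2}.
$$

Let $M=(B;AB;\dots;A^nB)$ be the stacked input response. For a candidate $M'=(M_0';\dots;M_n')$, set

$$
g(\theta',M')^2=\|B'-M_0'\|^2+\sum_{j=0}^{n-1}\|A'M_j'-M_{j+1}'\|^2. \tag{6}
$$

The function $g$ is Lipschitz on bounded sets. With $\mathcal C=[B\ AB\ \cdots\ A^{n-1}B]$, we have

$$g(\theta',M)^2=\|B'-B\|^2+\|(A'-A)\mathcal C\|^2.$$

Given an estimate $\hat M_f$ of $M$, the controller fits its model to the convex loss

$$
\ell_f(\theta')=\nu_f^{-2}\Big[\sum_{t\in I_f}\|r_t(\theta')\|^2+\omega_f\,g(\theta',\hat M_f)^2\Big], \tag{7}
$$

where $r_t(\theta')=x_{t+1}-A'x_t-B'u_t-G'd_{t|t}$.

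**Algorithm 1 (Adaptive MPC).** Start with $i=1$, any $\theta_1\in\Theta_1$, and a counter at zero. In frame $f$:

1. Obtain a probe $\zeta_f\in\mathbb R^m$ and set $\hat x_{t_f}=x_{t_f}$.
2. For $t\in I_f$, apply $u_t=U_t(\theta_f,\hat x_t)+\zeta_f\mathbf 1\{t=t_f\}$. If $t+1\in I_f$, set $\hat x_{t+1}=X_t(\theta_f,\hat x_t)$.
3. Obtain $\hat M_f$. Let $\theta_f^+$ minimize $\ell_f(\theta')+\|\theta'-\theta_f\|^2$ over $\Theta_i$, and add the minimum value $\mu_f$ to the counter.
4. If the counter is at most $\operatorname{diam}(\Theta)^2+1$, set $\theta_{f+1}=\theta_f^+$. Otherwise reset the counter, advance $i$ cyclically, and choose any $\theta_{f+1}\in\Theta_i$.

Within a frame, MPC acts on a simulated state. The later inputs of the frame therefore do not depend on its probe.

To estimate $M$, stack $x_{t_f+1},\dots,x_{t_f+n+1}$ into $Y_f$. Stack $x_{t_f}$ and $\{u_t,d_{t|t}\}_{t\in I_f}$ into $\varphi_f$. Iterating the dynamics gives

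$$
Y_f=\Psi\varphi_f+\epsilon_f,\qquad \|\epsilon_f\|\le Cb_f,\qquad b_f^2:=\sum_{t\in I_f}\|e_{t|t}\|^2. \tag{8}
$$

Here $\Psi$ depends only on $\theta$, and $\epsilon_f$ only on the instance. The block $[\Psi]_u$ that multiplies $u_{t_f}$ equals $M$. Let $\bar\psi$ bound $\|\Psi\|$ over $\Theta$, and let $\Pi$ denote projection onto the centered ball of radius $\bar\psi$.

**Algorithm 2 (Randomized probing).** Start with $\Psi_1=0$ and $S_0=1$. Put $k_0=0$ and $k_f=1+\lfloor\sum_{j<f}\omega_j\rfloor$. If $k_f=k_{f-1}$, use $\zeta_f=0$ and $\hat M_f=\hat M_{f-1}$. Otherwise, with $k=k_f$:

1. Draw $\xi_k$ uniformly from the $2m$ signed coordinate vectors. Use $\zeta_f=a_k\xi_k$, where $a_k^2=k^{-1}\sqrt{S_{k-1}/H_k}$.
2. At the end of the frame, set $s_k=Y_f-\Psi_k\varphi_f$, $\ \bar s_k=s_k/\max\{1,\|s_k\|\}$ and $S_k=S_{k-1}+\|\bar s_k\|^2$.
3. Update

$$
Z_k=[\Psi_k]_u+\frac m{a_k}\bar s_k\xi_k^\top,\qquad
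\hat M_f=\Pi\Big(\frac1k\sum_{j\le k}Z_j\Big),\qquad
\Psi_{k+1}=\Pi\Big(\Psi_k+\frac{s_k\varphi_f^\top}{1+\|\varphi_f\|^2}\Big).
$$

Call the probes and estimates *admissible* if $\|\zeta_f\|\le1$ and $\|\hat M_f\|\le\bar\psi$ for all $f$. Those of Algorithm 2 are admissible because $S_{k-1}\le k$. Stability needs nothing more, however inaccurate the estimates are.

**Proposition 1 (Exponential Stability of Adaptive MPC).** There is a constant $\kappa_0<1$ such that, for all admissible probes and estimates,

$$
\|x_t\|\le C\Big(1+\kappa_0^t\|x_1\|+\sum_{s<t}\kappa_0^{t-s}\|e_{s|s}\|\Big).
$$

## IV. Dynamic Regret Analysis

Assumptions 1–3 are in force throughout.

**Theorem 1 (Randomized upper bound).** For every $W\ge0$ and every instance, Algorithms 1 and 2 together satisfy

$$
\mathbb E\,\mathrm{Regret}\le C\Big[\underbrace{\rho^{2W}E_d}_{\text{Part I}}+\underbrace{1+E_e}_{\text{Part II}}+\underbrace{\sqrt{(1+E_e)\log(2+E_d)}}_{\text{Part III}}\Big]. \tag{9}
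$$

**Theorem 2 (Deterministic upper bound).** For every $W\ge0$ and $\Gamma\ge1$, there is a deterministic controller that satisfies, on every instance,

$$
\mathrm{Regret}\le C\Big[\rho^{2W}E_d+\Gamma+E_e+E_d\min\Big\{1,\frac{1+E_e}{\Gamma}\Big\}\Big].
$$

For a given controller, let $\mathcal R(D,E)$ be the supremum of its expected regret over all instances with $E_d\le D$ and $E_e\le E$.

**Theorem 3 (Lower bounds).** Suppose that, for some $G_0\ne0$, the set $\Theta$ contains $[A\ B\ G_0]$ for all $(A,B)$ in a nonempty open set. Let $W\ge0$ and $1\le E\le D$. The following hold even if the controller is told $T$, $D$, $E$ and $G$.

(a) Every controller has $\mathcal R(D,E)\ge c\big(E+\sqrt{E\log(2+D)}\big)$.

(b) Every deterministic controller has, with $\Gamma=1+\mathcal R(D,0)$,

$$
\mathcal R(D,E)\ge c\big(\Gamma+E+D\min\{1,E/\Gamma\}\big)\ge c\sqrt{DE}.
$$

When $\rho^{2W}D\le E$, these theorems give the last two rows of the table, with $\Gamma=\sqrt{DE}$ in Theorem 2. The first row follows from Proposition 2 below, with $\hat M_f=M$ and $\zeta_f=0$, and from the first step of Appendix G.

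**Price of an unknown model:** Parts I and II correspond to the two terms of [1, Theorem 1]. Part III is at most $1+E_e+\log(2+E_d)$, so learning costs a constant factor and an additive logarithm. If the total error is bounded and $W$ is a large enough multiple of $\log T$, the regret is $O(\sqrt{\log T})$. Theorem 3(a) shows that this rate is exact.

**Impact of randomization:** By Theorem 3(b), a deterministic controller with bounded regret under exact predictions suffers regret linear in $D$ under errors of bounded total energy. A deterministic controller that is minimax optimal at $E=1$ suffers regret of order $D$ at $E=\sqrt D$, where the minimax rate is $D^{3/4}$. For long windows, every deterministic controller is matched up to a constant, at all $E\in[1,D]$ at once, by one controller from Theorem 2.

**Scope of the bounds:** The results are sharp in $D$ and $E$. We do not claim that $\rho$ is the best decay rate. The constants are not optimized, and the stability argument makes them exponentially large in the size of $\Theta$. Some exponential start-up cost is unavoidable without a stabilizing gain [10]. When $E_e$ is proportional to $T$, the bound (9) is linear, as it is for a known system. The $\sqrt T$ bounds of [6], [11] then measure a different and finer quantity, the excess cost over a causal policy.

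### A. Proof Sketch

The proof of Theorem 1 has four steps. Complete proofs of all statements are in the Appendix.

***Step 1:*** Formula (5) involves the true system, which cannot be fully identified. For example, no input excites its uncontrollable part. We use instead a bound that holds for any sequence of models.

**Lemma 2 (General Regret Bound).** For any trajectory of the true system, any models $\theta_t'\in\Theta$ and any vectors $q_1,\dots,q_T$,

$$
\begin{aligned}
\mathrm{Regret}\le{}& C\|Q_Tx_T-q_T\|^2+C\sum_{t=1}^{T-1}\Big[\|Q_tx_t+A_t'^\top q_{t+1}-q_t\|^2\\
&+\|R_tu_t+B_t'^\top q_{t+1}\|^2+g(\theta_t',M)^2\|q_{t+1}\|^2\Big].
\end{aligned}
$$

***Step 2:*** On every interval, the models fit nearly as well as the true parameter does. This also yields Proposition 1.

**Lemma 3.** For admissible probes and estimates, let $\lambda_f=\ell_f(\theta_f)+\|\theta_{f+1}-\theta_f\|^2$. Then $\lambda_f\le C$, and every interval $\mathcal J$ of frames satisfies

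$$\sum_{f\in\mathcal J}\lambda_f\le C\Big(1+\sum_{f\in\mathcal J}\ell_f(\theta)\Big).$$

***Step 3:*** We insert the costates computed by MPC into Lemma 2. This reduces control to the estimation of $M$.

**Proposition 2.** For all admissible probes and estimates,

$$
\mathrm{Regret}\le C(\rho^{2W}E_d+1+E_e+\mathcal X),\qquad
\mathcal X:=\sum_f\big(\|\zeta_f\|^2+\omega_f\|\hat M_f-M\|^2\big).
$$

***Step 4:*** The predictor $\Psi_k$ has small residuals but may be badly biased. Correlating its residuals with the probes removes the bias, at a variance governed by those small residuals.

**Proposition 3.** Algorithm 2 satisfies $\mathbb E\mathcal X\le C\big(1+E_e+\sqrt{(1+E_e)\log(2+E_d)}\big)$.

Propositions 2 and 3 together prove Theorem 1.

## V. An Illustrative Example

Take $x_{t+1}=bu_t+d_t$ with $Q_t=R_t=1$, $x_1=0$ and all predictions equal to $1$. If $b=0$ and $d_t=1$, a deterministic controller produces some inputs $u_t$ and has regret $\Gamma=\sum_tu_t^2$.

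Now let $b=s>0$ and $d_t=1-su_t$. The controller sees the same states and repeats the same inputs. The error energy is at most $s^2\Gamma/(1-\rho)$, while

$$
\mathrm{Regret}=\sum_{t<T}\frac{(u_t+s)^2}{1+s^2}\ge\frac{\big(s\sqrt{T-1}-\sqrt\Gamma\big)_+^2}{1+s^2}.
$$

The errors only have to cancel the exploration. An error sequence fixed in advance cannot cancel probes with random signs.

## VI. Conclusion

We determined the minimax dynamic regret of online LQR with inaccurate predictions and unknown dynamics, for both randomized and deterministic controllers. Open problems include obtaining moderate constants, allowing the unknown system to drift, and handling constraints or partial observations.

## Appendix

### A. Proof of Lemma 1

Problem (3) is equivalent to an infinite-horizon problem whose data after step $t+W$ are $(Q_{\max},R_{\max},0)$. In this subsection, $A,B,G$ denote the model, and $Q_k,R_k,d_k$ denote the predicted data extended in this way.

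Let $P_k$ and $K_k$ be the Riccati matrices and gains, and let $L_k=A-BK_k$. They satisfy the standard identities

$$
P_k=Q_k+K_k^\top R_kK_k+L_k^\top P_{k+1}L_k=Q_k+L_k^\top P_{k+1}A,\qquad L_k^\top P_{k+1}B=K_k^\top R_k.
$$

Monotonicity in the costs gives $Q_{\min}\preceq P_k\preceq P_{\max}$. Hence $L_k^\top P_{k+1}L_k\preceq\rho^2P_k$, and a product of $j$ consecutive matrices $L_k$ has norm at most $C\rho^j$.

The optimal plan and its costate are

$$
u_k=-K_kx_k-(R_k+B^\top P_{k+1}B)^{-1}B^\top(P_{k+1}Gd_k+h_{k+1}),\qquad p_k=P_kx_k+h_k,
$$

where $h_k=L_k^\top(P_{k+1}Gd_k+h_{k+1})$ and $h_k=0$ for $k>t+W$. The optimality conditions $p_k=Q_kx_k+A^\top p_{k+1}$ and $R_ku_k+B^\top p_{k+1}=0$ give (b).

Both $h_k$ and $x_{k+1}-L_kx_k$ have norm at most $C\sum_{i\ge k}\rho^{i-k}\|d_i\|$. Summing geometric series gives

$$
\|x_k\|+\|u_k\|+\|p_k\|\le C\Big(\rho^{k-t}\|x\|+\sum_{i\ge t}\rho^{|k-i|}\|d_i\|\Big), \tag{10}
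$$

which implies (a). The costs of the problem at time $t+1$ are no larger than those in the tail of the problem at time $t$. Thus $\bar P_{t+1}\preceq P_{t+1}$, and (c) follows.

For (d) and (e), suppose that a bounded sequence $(x_k',u_k',p_k')$ satisfies

$$
x_{k+1}'=Ax_k'+Bu_k'+Gd_k+\alpha_k,\quad p_k'=Q_kx_k'+A^\top p_{k+1}'+\beta_k,\quad R_ku_k'+B^\top p_{k+1}'=\gamma_k.
$$

By the identities above, $\sigma_k=p_k'-P_kx_k'-h_k$ obeys

$$\sigma_k=L_k^\top(\sigma_{k+1}+P_{k+1}\alpha_k)+\beta_k+K_k^\top\gamma_k.$$

Therefore

$$
\|p_t'-p_t(\theta',x_t')\|\le C\sum_{k\ge t}\rho^{k-t}\big(\|\alpha_k\|+\|\beta_k\|+\|\gamma_k\|\big). \tag{11}
$$

Apply (11) to the optimal plan for $\theta''$. By (10), its residuals are at most $C\|\theta'-\theta''\|(\|x\|+\sup_k\|d_k\|)$. This gives the second claim of (d). Taking all $d_k=0$ gives the first.

For (e), apply (11) at time $t+1$ to the tail of the plan made at time $t$. For $k\le t+W$, the only residual is $\alpha_k=G(d_{k|t}-d_{k|t+1})$. At $k=t+W+1$, the residuals are at most $C(\|d_{k|t+1}\|+\|x_k\|+\|u_k\|)$. Later residuals vanish.

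From here on, $d_i$ again denotes the true disturbance. Use (10), the inequality $\|d_{i|t}\|\le\|d_i\|+\|e_{i|t}\|$, and $\rho^{2W-j}\le\rho^j$ for $j\le W$. They give (e) with

$$
\eta_t=\sum_{j=0}^W\rho^j\big(\|e_{t+j|t}\|+\|e_{t+1+j|t+1}\|\big)+\rho^W\sum_{j=0}^{W+1}\rho^{W+1-j}\|d_{t+j}\|.
$$

The bound on $\sum_t\eta_t^2$ follows from the Cauchy–Schwarz inequality. ∎

### B. Proof of Lemma 2

Let $(y_t,w_t)=(x_t-x_t^*,u_t-u_t^*)$ be the deviation from the optimal trajectory. Then $y_1=0$ and $y_{t+1}=Ay_t+Bw_t$. The optimal trajectory is orthogonal to $(y,w)$ in the inner product defined by the cost. Hence

$$\mathrm{Regret}=\langle(y,w),(y,w)\rangle=\langle(x,u),(y,w)\rangle.$$

Adding $\sum_tq_{t+1}^\top(Ay_t+Bw_t-y_{t+1})=0$ gives

$$
\begin{aligned}
\mathrm{Regret}={}&(Q_Tx_T-q_T)^\top y_T+\sum_{t<T}\Big[(Q_tx_t+A_t'^\top q_{t+1}-q_t)^\top y_t\\
&+(R_tu_t+B_t'^\top q_{t+1})^\top w_t+q_{t+1}^\top\big((A-A_t')y_t+(B-B_t')w_t\big)\Big].
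\end{aligned}
$$

We claim that $y_t=\mathcal C\chi_t$ for vectors with $\sum_t\|\chi_t\|^2\le C\,\mathrm{Regret}$. Given the claim, the last term in the bracket is at most $\|q_{t+1}\|\,g(\theta_t',M)(\|\chi_t\|+\|w_t\|)$. The Cauchy–Schwarz inequality then proves the lemma.

To prove the claim, let $K$ be the optimal stationary gain for $(Q_{\max},R_{\max})$, and put $L=A-BK$. Then

$$y_t=\sum_{j=0}^{t-2}L^jB(w_{t-1-j}+Ky_{t-1-j}).$$

By the Cayley–Hamilton theorem, $L^j=\sum_{i<n}c_{ji}L^i$. The $c_{ji}$ are entries of the $j$th power of the companion matrix of the characteristic polynomial of $L$. Companion matrices with spectral radius at most $\rho$ form a compact set. Cauchy's formula on the circle of radius $\kappa=(1+\rho)/2$ therefore gives $|c_{ji}|\le C\kappa^j$.

For $i<n$, we have $L^iB=A^iB-\sum_{j<i}A^{i-1-j}BKL^jB$. This is $\mathcal C$ times a matrix of norm at most $C$. Young's convolution inequality proves the claim. ∎

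### C. Proof of Lemma 3 and Proposition 1

*Proof of Lemma 3.* By Lemma 1(a), $\|u_t\|\le C(1+\|x_{t_f}\|)$ on $I_f$. So $\sqrt{\ell_f}$ is bounded by $C$ and is $C$-Lipschitz on $\Theta$. It follows that $\mu_f\le C$, that $\lambda_f\le C$, and that

$$\ell_f(\theta_f)\le2\ell_f(\theta_f^+)+C\|\theta_f^+-\theta_f\|^2\le C\mu_f.$$

Call the run of frames from one reset of the counter to the next a *visit*. Each visit has $\sum\mu_f\le C$. It therefore has $\sum\lambda_f\le C$, including the final jump.

During a visit to a set $\Theta_i$ containing $\theta$, strong convexity gives

$$\mu_f+\|\theta-\theta_f^+\|^2\le\ell_f(\theta)+\|\theta-\theta_f\|^2.$$

By telescoping, a completed visit to this set has $\sum\ell_f(\theta)\ge1$. Among any $N$ consecutive visits, one goes to this set. Hence $\mathcal J$ meets at most $2+N\big(1+\sum_{\mathcal J}\ell_f(\theta)\big)$ visits. ∎

*Proof of Proposition 1.* Write $\theta_f=[A_f\ B_f\ G_f]$ and put $\delta_f=\sqrt{\lambda_f}\,\nu_f+\|\zeta_f\|$. For $t\in I_f$,

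$$x_{t+1}-X_t(\theta_f,\hat x_t)=A_f(x_t-\hat x_t)+B_f\zeta_f\mathbf 1\{t=t_f\}+r_t(\theta_f).$$

By induction within the frame,

$$
\|x_t-\hat x_t\|+\|x_{t+1}-X_t(\theta_f,\hat x_t)\|\le C\delta_f. \tag{12}
$$

Let $v_f=\|x_{t_f}\|_{\bar P_{t_f}(\theta_f)}$. Apply Lemma 1(c) along the simulated states, then (12), and then Lemma 1(d) for the change of model. This gives

$$
v_{f+1}\le\rho v_f+C(\sqrt{\omega_f}+\delta_f). \tag{13}
$$

The dynamics give $\nu_f\le C(1+v_f+b_f)$, and clearly $v_f,v_{f+1}\le C\nu_f$. Since $r_t(\theta)=-Ge_{t|t}$ and $g(\theta,M)=0$,

$$
\ell_f(\theta)\le C\nu_f^{-2}\big(b_f^2+\omega_f\|\hat M_f-M\|^2\big). \tag{14}
$$

For a constant $\Lambda\ge1$, call frame $f$ *large* if $v_f\ge\Lambda(1+b_f)$. In a large frame, (13) and (14) give

$$v_{f+1}\le\big(\rho+C/\Lambda+C\sqrt{\lambda_f}\big)v_f,\qquad \ell_f(\theta)\le C/\Lambda^2,$$

with $C$ independent of $\Lambda$.

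Consider $h$ consecutive large frames. By Lemma 3, the average of $\sqrt{\lambda_f}$ over them is at most $C/\sqrt h+C/\Lambda$. By the AM–GM inequality, the product of their growth factors is at most

$$\big(\rho+C'/\Lambda+C'/\sqrt h\big)^h.$$

Fix $\Lambda$ with $C'/\Lambda\le(1-\rho)/4$. The product is then at most $C\kappa^h$ for every $h$, where $\kappa=(1+\rho)/2$.

If frame $j$ is not large, then $v_{j+1}\le C(1+b_j)$. Start from the last such frame before $f$, or from frame $1$ if there is none. We obtain

$$v_f\le C\Big(1+\kappa^f\|x_1\|+\sum_{j<f}\kappa^{f-j}b_j\Big).$$

Finally, $\|x_t\|\le C\big(1+v_f+\sum_{t_f\le s<t}\|e_{s|s}\|\big)$ on $I_f$. The proposition follows with $\kappa_0=\kappa^{1/(n+1)}$. ∎

By Proposition 1 and Young's inequality, $\nu_f\le C+\tilde\nu_f$ for a sequence with $\sum_f\tilde\nu_f^2\le CE_e$. Hence, for any numbers $0\le\alpha_f\le C$,

$$
\sum_f\alpha_f\nu_f^2\le C\sum_f\alpha_f+CE_e. \tag{15}
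$$

### D. Proof of Proposition 2

Let $\mathcal Y=1+E_e+\mathcal X$. Lemma 3 and (14) give $\sum\lambda_f\le C\mathcal Y$. Then (15) gives $\sum\delta_f^2\le C\mathcal Y$. By (4) and (13),

$$\sum_f(v_f^2+\omega_f)\le C(\mathcal Y+E_d).$$

Put $g_f=g(\theta_f,M)$, which is at most $C$. From (7),

$$\omega_fg_f^2\le2\delta_f^2+C\omega_f\|\hat M_f-M\|^2.$$

Since $|g_{f+1}-g_f|\le C\sqrt{\lambda_f}$ and $v_{f+1}\le C\nu_f$, inequality (13) also gives

$$g_{f+1}v_{f+1}\le\rho\,g_fv_f+C\big(g_f\sqrt{\omega_f}+\delta_f\big).$$

These two inequalities imply $\sum_fg_f^2(v_f^2+\omega_f)\le C\mathcal Y$.

Now apply Lemma 2. For $t\in I_f$, take $\theta_t'=\theta_f$ and $q_{t+1}=p_t^+(\theta_f,\hat x_t)$. Take $q_1=p_1(\theta_1,x_1)$. By Lemma 1(a),

$$\|\hat x_t\|+\|q_{t+1}\|\le C(v_f+\sqrt{\omega_f})\qquad(t\in I_f).$$

The terms involving $g$ therefore sum to at most $C\mathcal Y$. The terminal term is at most $C\max_f\nu_f^2\le C\mathcal Y$. By Lemma 1(b), the two remaining residuals are

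$$
R_t\zeta_f\mathbf 1\{t=t_f\}\qquad\text{and}\qquad Q_t(x_t-\hat x_t)+\big(p_t(\theta_f,\hat x_t)-q_t\big).
$$

In view of (12), it remains to bound the difference $p_t(\theta_f,\hat x_t)-q_t$, which is zero at $t=1$.

For $t>t_f$, Lemma 1(e) bounds it by $C(\rho^W\|\hat x_{t-1}\|+\eta_{t-1})$.

For $t=t_f>1$, first replace $\theta_f$ by $\theta_{f-1}$, and then replace $\hat x_t=x_t$ by $X_{t-1}(\theta_{f-1},\hat x_{t-1})$. By Lemma 1(c), Lemma 1(d) and (12), this changes $p_t$ by at most $C\delta_{f-1}$. Lemma 1(e) then applies as before.

The squares of these bounds sum to at most $C(\rho^{2W}E_d+\mathcal Y)$. ∎

### E. Proof of Proposition 3

The probing frames depend only on the instance. By (4), their number $\bar k$ is at most $1+2E_d+2E_e$. Since $\omega_f\le1$, the frames with $k_f=k$ have total weight $\sum\omega_f\le2$. Projection does not increase the distance to $M$, so

$$
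\mathcal X\le\sum_{k\le\bar k}a_k^2+2\sum_{k\le\bar k}\Big\|\frac1k\sum_{j\le k}(Z_j-M)\Big\|^2. \tag{16}
$$

*Residuals.* In the $k$th probing frame, $s_k=(\Psi-\Psi_k)\varphi_f+\epsilon_f$. Expanding the update gives

$$
\|\Psi_{k+1}-\Psi\|^2\le\|\Psi_k-\Psi\|^2-\frac{\|s_k\|^2/2-2\|\epsilon_f\|^2}{1+\|\varphi_f\|^2}.
$$

Since $1+\|\varphi_f\|^2\le C\nu_f^2$, summing gives $\sum_k\|s_k\|^2/\nu_f^2\le C(1+E_e)$. Each term is at most $C$. By (15), every outcome of the coins therefore satisfies

$$S_{\bar k}\le C(1+E_e).$$

*Bias.* Let $\mathbb E_k$ denote expectation given $\xi_1,\dots,\xi_{k-1}$. The inputs of a frame depend on its probe only through the additive term in $u_{t_f}$. Hence

$$s_k=s_k^0+a_k(M-[\Psi_k]_u)\xi_k,$$

where $s_k^0$, $a_k$ and $\Psi_k$ are determined by the earlier coins. Put $\beta_k=\mathbb E_kZ_k-M$.

The map $s\mapsto s/\max\{1,\|s\|\}$ is $1$-Lipschitz and $\mathbb E\xi_k=0$. Thus $\|\mathbb E_k\bar s_k\xi_k^\top\|\le Ca_k$, and so $\|\beta_k\|\le C$.

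If $\|s_k\|\le1$ for all $2m$ values of $\xi_k$, then $\beta_k=0$, because $\mathbb E\xi_k\xi_k^\top=I/m$. Otherwise, $\mathbb E_k\|\bar s_k\|^2\ge1/(2m)$. In both cases $\|\beta_k\|^2\le C\,\mathbb E_k\|\bar s_k\|^2$. Hardy's inequality now gives

$$
\mathbb E\sum_k\Big\|\frac1k\sum_{j\le k}\beta_j\Big\|^2\le4\,\mathbb E\sum_k\|\beta_k\|^2\le C(1+E_e).
$$

*Variance.* The martingale differences $Z_j-\mathbb E_jZ_j$ are orthogonal, and $\sum_{k\ge j}k^{-2}\le2/j$. Hence

$$
\mathbb E\sum_k\Big\|\frac1k\sum_{j\le k}(Z_j-\mathbb E_jZ_j)\Big\|^2\le2m^2\,\mathbb E\sum_j\frac{\|\bar s_j\|^2}{ja_j^2}.
$$

Using $S_j\le2S_{j-1}$ and comparing sums with integrals,

$$
\sum_j\frac{\|\bar s_j\|^2}{ja_j^2}\le\sqrt{2H_{\bar k}}\sum_j\frac{S_j-S_{j-1}}{\sqrt{S_j}}\le2\sqrt{2H_{\bar k}S_{\bar k}}.
$$

*Cost of probing.* In the same way,

$$\sum_ka_k^2\le\sqrt{S_{\bar k}}\sum_k\frac{H_k-H_{k-1}}{\sqrt{H_k}}\le2\sqrt{H_{\bar k}S_{\bar k}}.$$

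Insert these bounds into (16), and use $H_{\bar k}\le C+\log(2+E_d)+\log(1+E_e)$. ∎

### F. Proof of Theorem 2

Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors of $\mathbb R^m$. In frame $i\le m$, apply $u_{t_i}=\sqrt\Gamma\,\mathbf e_i$ and zero input at the other steps. Up to time $t_{m+1}$, we have $\|x_t\|^2\le C(\Gamma+E_e)$. Also $\sup_i\|d_i\|\le1+\sqrt{E_e}$. These frames therefore contribute at most $C(\Gamma+E_e)$ to (5), and we may assume that $T>t_{m+1}$.

Let $\hat\theta\in\Theta$ minimize $\sum_{t<t_{m+1}}\|r_t(\theta')\|^2$. Comparison with $\theta$ gives $\|r_t(\hat\theta)-r_t(\theta)\|\le C\sqrt{E_e}$.

Let $(x_t^\circ,u_t^\circ)$ be the undisturbed trajectory from $0$ under the unit pulses. Then $\|x_t-\sqrt\Gamma x_t^\circ\|\le C\sqrt{1+E_e}$. With $\varepsilon=\sqrt{(1+E_e)/\Gamma}$, it follows that

$$\|(\hat A-A)x_t^\circ+(\hat B-B)u_t^\circ\|\le C\varepsilon\qquad(t<t_{m+1}).$$

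We show by induction on $i$ that $(\hat B-B)\mathbf e_i$ and $(\hat A-A)A^jB\mathbf e_i$, for $j<n$, have norm at most $C\varepsilon$. In frame $i$, the pairs $(x_t^\circ,u_t^\circ)$ are

$$(0,\mathbf e_i),\ (B\mathbf e_i,0),\ \dots,\ (A^{n-1}B\mathbf e_i,0),$$

plus terms $(A^jB\mathbf e_{i'},0)$ with $i'<i$ and $j\le m(n+1)$. These extra terms contribute at most $C\varepsilon$, by the induction hypothesis and the Cayley–Hamilton theorem. This completes the induction.

Let $\hat M$ be the input response of $\hat\theta$. The identity

$$\hat A^{j+1}\hat B-A^{j+1}B=\hat A(\hat A^j\hat B-A^jB)+(\hat A-A)A^jB$$

and the boundedness of $\Theta$ give $\|\hat M-M\|\le C\min\{1,\varepsilon\}$.

From time $t_{m+1}$ on, run Algorithm 1 with $\zeta_f=0$ and $\hat M_f=\hat M$. The remaining terms of (5) form the regret of the instance that starts at $x_{t_{m+1}}$. Its error energy is at most $C(\Gamma+E_e)$. By (4), it has $\mathcal X\le C\min\{1,\varepsilon^2\}(E_d+E_e)$. Proposition 2 completes the proof. ∎

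### G. Proof of Theorem 3

Use constant costs $Q,R$ and write $\mathcal R=\mathcal R(D,E)$. Choose a unit vector $d$ with $\beta:=G_0d\ne0$.

*The bound $\mathcal R\ge cE$.* Choose $(A,B)$ in the open set with $B^\top Q\beta\ne0$. Take $T=2$, $x_1=0$, prediction $0$ and $d_1=\pm\sqrt E\,d$. The optimal inputs are

$$\mp\sqrt E\,(R+B^\top QB)^{-1}B^\top Q\beta.$$

The controller does not see the sign, so (5) gives $\mathcal R\ge cE$. This holds even if $\theta$ is known. Together with $\mathcal R\ge\mathcal R(D,0)$, it proves the theorem for $D<4$. Assume from now on that $D\ge4$.

*A family of instances.* Fix $(A_0,B_0)$ in the open set, and let

$$[A_\vartheta\ B_\vartheta]=[A_0\ B_0]+\beta\vartheta^\top,\qquad\vartheta\in2\mathcal B,$$

where $\mathcal B\subset\mathbb R^{n+m}$ is a sufficiently small closed ball centered at $0$. Take $T-1=\lfloor D/4\rfloor$ and $x_1=0$. Let all predictions within the horizon equal $d$, and let $d_t=(1+\varepsilon_t)d$.

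If $\sum_t\varepsilon_t^2\le E':=(1-\rho)E/4$, then $E_d\le D$ and $E_e\le E$. With $z_t=(x_t;u_t)$,

$$
x_{t+1}=A_0x_t+B_0u_t+\beta(1+y_t),\qquad y_t=\vartheta^\top z_t+\varepsilon_t. \tag{17}
$$

Observing the states is thus equivalent to observing the scalars $y_t$.

Let $\mathcal Q=\operatorname{diag}(Q,R)$ and $F=[A_\vartheta-I\ \ B_\vartheta]$. By stabilizability, $F$ has full row rank. Define

$$p(\vartheta)=(F\mathcal Q^{-1}F^\top)^{-1}\beta,\qquad \bar z(\vartheta)=-\mathcal Q^{-1}F^\top p(\vartheta).$$

Then $\bar z$ is the optimal steady state, $F\bar z+\beta=0$, and $\beta^\top p\ge c$.

Choose $v(\vartheta)\in\ker F$ smoothly, scaled so that $w(\vartheta)=\mathcal Qv(\vartheta)$ is a unit vector. Write $v,w$ for their values at $\vartheta$, and let $\vartheta'=\vartheta+sw\in2\mathcal B$. Passing to $\vartheta'$ replaces $F$ by $F+s\beta w^\top$. Hence

$$w^\top\bar z(\vartheta')=-s\,(v^\top\mathcal Qv)\,\beta^\top p(\vartheta').$$

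It follows that, for a constant $c_0>0$,

$$
w^\top\bar z(\vartheta)=0,\qquad\|\bar z(\vartheta')-\bar z(\vartheta)\|\ge c_0|s|. \tag{18}
$$

Next, every trajectory satisfies

$$\|z_t\|_{\mathcal Q}^2=\|\bar z\|_{\mathcal Q}^2+\|z_t-\bar z\|_{\mathcal Q}^2-2p^\top(x_{t+1}-x_t-\beta\varepsilon_t).$$

Up to a term independent of the inputs, the total cost therefore equals

$$\sum_{t<T}\|z_t-\bar z\|_{\mathcal Q}^2+\|x_T-Q^{-1}p\|_Q^2.$$

Stabilizing feedback around $\bar z$ makes this at most $C(1+\sum_t\varepsilon_t^2)$. Hence every trajectory satisfies

$$
\sum_{t<T}\|z_t-\bar z(\vartheta)\|^2\le C\Big(1+\mathrm{Regret}+\sum_t\varepsilon_t^2\Big). \tag{19}
$$

*Proof of (b).* We may assume that $\Gamma$ is finite. Run the controller with $\vartheta=0$ and $\varepsilon_t=0$. By (19), its trajectory satisfies $\sum_t\|z_t-\bar z(0)\|^2\le C\Gamma$.

Now take $\vartheta'=sw(0)$ and the fixed sequence $\varepsilon_t=-s\,w(0)^\top z_t$. By (17), the controller produces the same trajectory. By (18), $\sum_t\varepsilon_t^2\le Cs^2\Gamma$. This is at most $E'$ for $s^2=c\min\{1,E/\Gamma\}$ with $c$ small enough.

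Apply (19) to both instances and use (18). We get

$$c_0^2s^2(T-1)\le C(\Gamma+E+\mathcal R).$$

Since $\Gamma+E\le C\mathcal R$, this proves the first inequality of (b). The second holds because

$$\Gamma+D\min\{1,E/\Gamma\}\ge\min\{D,2\sqrt{DE}\}\ge\sqrt{DE}.$$

*Proof of (a).* We may assume $E\le H_{T-1}$, since otherwise $\mathcal R\ge cE$ suffices. Put $\delta=E'/(8H_{T-1})\le1$, and draw independent errors $\varepsilon_t\sim\mathcal N(0,\delta/t)$.

Let $\tau$ be the first time at which $\sum_{j\le t}\varepsilon_j^2>E'$, with $\tau=\infty$ if there is none. Markov's inequality gives $\mathbb P(\tau<T)\le1/8$. Define

$$l_t(\vartheta)=\mathbb E_\vartheta\big[\|z_t-\bar z(\vartheta)\|^2\,\mathbf 1\{t\le\tau\}\big].$$

Setting $\varepsilon_t=0$ for $t\ge\tau$ gives an instance that meets both budgets and is independent of the controller's coins. It leaves $z_t$ unchanged for $t\le\tau$. So (19) gives

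$$
\sum_{t<T}l_t(\vartheta)\le C(\mathcal R+E)\qquad\text{for all }\vartheta\in2\mathcal B. \tag{20}
$$

Let $s_t=s_0\delta^{1/4}t^{-1/2}$. Choose the constant $s_0>0$ so small that each map $\vartheta\mapsto\vartheta'=\vartheta+s_tw(\vartheta)$ sends $\mathcal B$ injectively into $2\mathcal B$, with Jacobian at least $1/2$.

Fix $t$ and $\vartheta\in\mathcal B$. Define the stopping time $\tau_\vartheta$ of the observations by substituting $\varepsilon_j=y_j-\vartheta^\top z_j$ into the definition of $\tau$. Consider the laws, under $\vartheta$ and $\vartheta'$, of the coins together with $y_1,\dots,y_{\min\{t-1,\tau_\vartheta\}}$. By the chain rule and (18), their Kullback–Leibler divergence is

$$
\mathrm{KL}=\sum_{j<t}\frac{j\,s_t^2}{2\delta}\,\mathbb E_\vartheta\big[(w^\top z_j)^2\mathbf 1\{j\le\tau_\vartheta\}\big]\le\frac{s_t^2}{2\delta}\sum_{j<t}j\,l_j(\vartheta).
$$

The event $\mathcal A=\{t\le\tau_\vartheta,\ \|z_t-\bar z(\vartheta)\|<c_0s_t/2\}$ is determined by these data. By Markov's inequality and (18),

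$$
\mathbb P_\vartheta(\mathcal A^c)\le\frac18+\frac{C\,l_t(\vartheta)}{s_t^2},\qquad
\mathbb P_{\vartheta'}(\mathcal A)\le\frac18+\frac{C\,l_t(\vartheta')}{s_t^2}.
$$

The Bretagnolle–Huber inequality [21, Chapter 2] states that these two probabilities sum to at least $\frac12e^{-\mathrm{KL}}$, which is at least $\frac12(1-\mathrm{KL})$. Multiplying by $s_t^2$ and using $s_t^4/\delta=s_0^4/t^2$, we obtain

$$
\frac{\sqrt\delta}{t}\le C\Big(l_t(\vartheta)+l_t(\vartheta')+\frac1{t^2}\sum_{j<t}j\,l_j(\vartheta)\Big).
$$

Integrate over $\vartheta\in\mathcal B$ and change variables in the second term. Then sum over $t<T$, using $\sum_{t>j}t^{-2}\le1/j$. By (20),

$$\sqrt\delta\,H_{T-1}\le C(\mathcal R+E)\le C\mathcal R.$$

The left side equals $\sqrt{E'H_{T-1}/8}$, which is at least $c\sqrt{E\log(2+D)}$. Together with $\mathcal R\ge cE$, this proves (a). ∎
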